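# A Short Proof That Non-Compliant First Routing Is Optimal on Parallel Horizontal Queueing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Stackelberg routing on parallel links with horizontal queues and distinct free-flow latencies. The latency of a link is constant in free-flow and decreases with the flow under congestion. A coordinator routes part of the demand, and the remaining users settle into the best equilibrium that this routing induces. A theorem of Krichene, Reilly, Amin and Bayen states that, whenever a Stackelberg strategy exists, the Non-Compliant First strategy is optimal.

We give a short, self-contained proof of this theorem. The original argument first classifies the Nash equilibria of the network and then compares best equilibria at different demands. We replace both steps by one counting inequality, valid for every induced equilibrium. The description of the best Nash equilibrium, previously an ingredient of the proof, becomes a corollary.

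## 1 Introduction

The Non-Compliant First (NCF) strategy was introduced in [1] and published in [2, 3]. The coordinator finds the best Nash equilibrium that the selfish users would have on their own, and then places the compliant users in the spare capacity of the uncongested links, fastest link first. The main result of [1], its Theorem 2, is that no Stackelberg strategy does better.

### 1.1 A one-sided capacity test

The difficult point is that the coordinator can never give the selfish users a lower latency than they have in their own best equilibrium. One would like to prove this by deleting the compliant flow. But deleting flow from a congested link *raises* its latency, so what remains need not be an equilibrium.

The proof in [1] gets around this by developing the theory of best equilibria. It enumerates the equilibria, shows by induction on the number of links that one of them has a used link in free-flow, and identifies the best one (Lemmas 1–7 and Theorem 1 there). It then applies that theory to shifted latency functions (Lemma 9), and invokes monotonicity of the best equilibrium latency in the demand (Lemma 10).

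We ask only whether the selfish demand *fits* on the first $j$ links when none of them is faster than link $j$ in free-flow. This condition survives the deletion of flow, so it can be read directly from any induced equilibrium. For a general $j$ it does not guarantee an equilibrium at that latency, but for the least such $j$ it does, and this is the only index we need.

### 1.2 Main results

We work under the assumptions of [1], stated in Section 3: parallel links, distinct free-flow latencies, and latency functions satisfying P1 and P2.

- If a Stackelberg strategy exists, an explicit greedy strategy is optimal. Its cost is minimal even among all induced equilibria, best or not (Theorem 1).
- This greedy strategy is the NCF strategy (Corollary 1). On $N$ links it is computed with $O(N^2)$ arithmetic operations and evaluations of inverse latency functions.

Together these give Theorem 2 of [1] in full. The proof needs no induction, no enumeration of equilibria, no shifted latencies and no monotonicity theorem for equilibria. It uses no outside result.

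## 2 Related Work

For non-decreasing latencies, Roughgarden [4] showed that optimal Stackelberg routing is NP-hard, already on parallel links with linear latencies. The horizontal queueing game, the NCF strategy and its optimality are due to Krichene, Reilly, Amin and Bayen [2, 3]. Our detailed comparison, and all numbered references, are to the manuscript [1]. As we recall them, the published versions take the same route through best equilibria, and we know of no shorter proof.

Several ingredients below come from [1]. These are the flows $\hat x_n(j)$, the bound (2) (compare its Definition 6), and the sums $R_j$ together with the estimate in (7), which occur inside the induction for its Lemma 5. We also recall these sums being used in [3] and [5] to express the largest demand that admits an equilibrium. Our closing inequality is the standard exchange argument for the continuous knapsack problem [6], and a longer form of it ends the proof in [1].

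Bıyık, Lazar, Pedarsani and Sadigh [7, 8] extend the model to mixed autonomous and human traffic. They also reason from a fixed latency level and select a least index. Their index is the least one at which an equilibrium exists, and the analysis in [8] retains a separate lemma producing an equilibrium with a free-flow road.

Our contribution is to define the index by the one-sided test (3) and to verify that test directly by (5). This makes the preliminary equilibrium theory unnecessary.

## 3 The Model

### 3.1 Links and latency functions

A demand $r>0$ is routed on $N$ parallel links. Link $n$ has a flow $x_n\in[0,x_n^{\max}]$ and a state $m_n$, equal to $0$ in free-flow and $1$ in congestion. Its latency is $l_n(x_n,m_n)$. As in [1], there are numbers $a_1<\dots<a_N$ such that:

**P1.** $l_n(x_n,0)=a_n$ for all $x_n$.

**P2.** $l_n(\cdot,1)$ is strictly decreasing on $(0,x_n^{\max}]$, with $l_n(x_n^{\max},1)=a_n$. For each $j>n$ it takes the value $a_j$, at a flow denoted $\hat x_n(j)$.

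In particular, the latency of link $n$ is always at least $a_n$. An empty link is in free-flow. At capacity the two states have the same latency, and we label the link as being in free-flow. The cost of an assignment is

$$C(x,m)=\sum_n x_n\,l_n(x_n,m_n).$$

### 3.2 Flow ceilings

For $1\le j\le N$, define

$$u_n(j)=\begin{cases}\hat x_n(j) & n<j,\\ x_n^{\max} & n\ge j,\end{cases}\qquad\qquad R_j=\sum_{n\le j}u_n(j). \tag{1}$$

By P2, $u_n(j)$ is non-increasing in $j$. Moreover,

$$l_n(x_n,m_n)\ge a_j\quad\Longrightarrow\quad x_n\le u_n(j). \tag{2}$$

For $n\ge j$ this is the capacity constraint. For $n<j$, a latency of at least $a_j>a_n$ forces $m_n=1$, and P2 then gives $x_n\le\hat x_n(j)$.

## 4 Stackelberg Routing

In the instance $(N,r,\beta)$, with $0\le\beta\le1$, the coordinator routes a flow $\beta r$. We write $d=(1-\beta)r$ for the selfish demand.

**Definition 1.** An *outcome* is a triple $(s,t,m)$, where $s,t\in\mathbb R_+^N$ have sums $\beta r$ and $d$, the total flow $x=s+t$ respects the capacities, $m$ gives the states of the links, and

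$$t_j>0\quad\Longrightarrow\quad l_j(x_j,m_j)\le l_n(x_n,m_n)\quad\text{for all } n.$$

Its cost is $C(x,m)$. We call $(t,m)$ an equilibrium *induced* by $s$. When $\beta=0$, it is a *Nash equilibrium* for demand $r$. In either case, *best* means of least cost.

**Definition 2.** A compliant flow $s$ is a *Stackelberg strategy* if it has a best induced equilibrium. It is *optimal* if the cost of that equilibrium is least among all Stackelberg strategies.

Thus, if $(s,t,m)$ has least cost among all outcomes, then $(t,m)$ is a best equilibrium induced by $s$, and $s$ is an optimal Stackelberg strategy. It therefore suffices to find a cheapest outcome.

## 5 Constructing an Optimal Stackelberg Strategy

In this section we define a candidate strategy, prove that it is optimal, and identify it with NCF.

### 5.1 The candidate: filling the links in order

Let

$$k=\min\{j: d\le R_j\},\qquad u_n=u_n(k),\qquad \bar\ell_n=\max(a_n,a_k). \tag{3}$$

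Fill links $1,2,\dots$ in this order, each up to its ceiling $u_n$, first with the selfish flow and then with the compliant flow. Declare the links before $k$ congested. In formulas, with $F_n(q)=\min\{u_n,\ \max(0,\,q-\sum_{i<n}u_i)\}$,

$$\bar t=F(d),\qquad \bar x=F(r),\qquad \bar s=\bar x-\bar t,\qquad \bar m_n=1\iff n<k. \tag{4}$$

We say that the candidate is *defined* if $k$ exists and $r\le\sum_n u_n$. In that case $\bar s$ and $\bar t$ are non-negative with sums $\beta r$ and $d$, and $\bar x$ respects the capacities.

The construction evaluates at most $N(N-1)/2$ values $\hat x_n(j)$ and uses $O(N^2)$ arithmetic operations. This is polynomial time in the sense of [1, Section 4.5].

### 5.2 The candidate is optimal

**Theorem 1.** *Under the assumptions of Section 3, suppose that $(N,r,\beta)$ has an outcome, as it does whenever it has a Stackelberg strategy. Then the candidate is defined, and $(\bar s,\bar t,\bar m)$ is an outcome of least cost. In particular, $\bar s$ is an optimal Stackelberg strategy.*

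Intuitively, no outcome has a latency below $\bar\ell_n$ or a flow above $u_n$ on link $n$. The candidate attains all these latencies at once and fills the cheapest links first.

*Proof.* Take any outcome $(s,t,m)$, and write $x=s+t$ and $\ell_n=l_n(x_n,m_n)$.

*Bounds on the outcome.* Let $j$ be the last link with $t_j>0$, or $j=1$ if $t=0$. Every link has $\ell_n\ge a_j$: this follows from $\ell_n\ge\ell_j$ if $t\ne0$, and from $\ell_n\ge a_n$ otherwise. By (2),

$$d=\sum_{n\le j}t_n\ \le\ \sum_{n\le j}x_n\ \le\ R_j. \tag{5}$$

Hence $k$ exists and $k\le j$. Every latency is therefore at least $a_k$, and using (2) again,

$$\ell_n\ge\bar\ell_n\quad\text{and}\quad x_n\le u_n\qquad\text{for all } n. \tag{6}$$

Summing the second inequality gives $r\le\sum_n u_n$, so the candidate is defined.

*The candidate is an outcome.* If $k>1$, the minimality of $k$ gives

$$d>R_{k-1}=\sum_{n<k}u_n(k-1)\ \ge\ \sum_{n<k}u_n. \tag{7}$$

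Thus each link $n<k$ has $\bar t_n=\bar x_n=\hat x_n(k)$ and, being congested, has latency $a_k$. The other links are in free-flow, so the latencies under $(\bar x,\bar m)$ are exactly the $\bar\ell_n$. Since $d\le R_k$, the flow $\bar t$ uses only links $n\le k$, and these have the least latency $a_k$. So $(\bar s,\bar t,\bar m)$ is an outcome.

*Comparison of costs.* Let $p$ be the last link with $\bar x_p>0$. By (6), and since $x$ and $\bar x$ both sum to $r$,

$$C(x,m)-C(\bar x,\bar m)\ \ge\ \sum_n(x_n-\bar x_n)\,\bar\ell_n\ =\ \sum_n(x_n-\bar x_n)(\bar\ell_n-\bar\ell_p).$$

For $n<p$ we have $x_n\le u_n=\bar x_n$ and $\bar\ell_n\le\bar\ell_p$. For $n>p$ we have $x_n\ge0=\bar x_n$ and $\bar\ell_n\ge\bar\ell_p$. The term $n=p$ vanishes. Every term is therefore non-negative. ∎

### 5.3 The candidate is Non-Compliant First

In [1], NCF is defined through the best Nash equilibrium of the selfish users alone. It remains to check that (4) gives the same strategy.

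**Corollary 1.** *Under the hypotheses of Theorem 1, $(\bar t,\bar m)$ is the unique best Nash equilibrium for demand $d$. Consequently $\bar s$ is the NCF strategy, and NCF is optimal.*

*Proof.* If $d=0$, then $k=1$ and $(\bar t,\bar m)=(0,0)$ is the only assignment. Suppose $d>0$. The flows $\bar t$ and $\bar x$ differ only on free-flow links. So $(\bar t,\bar m)$ also has latencies $\bar\ell_n$, and it is a Nash equilibrium of cost $d\,a_k$.

Let $(t,m)$ be any Nash equilibrium for demand $d$ of cost at most $d\,a_k$. It is an outcome of $(N,d,0)$, an instance with the same index $k$. By (6) all its latencies are at least $a_k$, so every used link has latency exactly $a_k$. It follows that:

- Each link $n>k$ is empty, since $a_n>a_k$.
- Each link $n<k$ is congested, since $a_n<a_k$. It is therefore used, and carries $\hat x_n(k)$.
- Link $k$ carries the rest of the flow. It is empty or has latency $a_k$, so it is in free-flow.

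Hence $(t,m)=(\bar t,\bar m)$, which proves the first claim.

For every $d\ge 0$, the flow $\bar s$ vanishes on the congested links $n<k$ and fills the spare capacity of links $k,k+1,\dots$ in order. This is the NCF strategy of [1, Section 8.1], and it is optimal by Theorem 1. ∎
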